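# The Price of Output Constraints in Iterative Learning Control with Bounded Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Learning Control (ILC) can converge monotonically in the Euclidean norm and still violate output constraints. This paper quantifies how many trials any feedforward scheme must spend to avoid this. The plant is linear, possibly time-varying, and unknown except for a Euclidean convergence rate $\gamma<1$. Measurement errors are bounded by $\sigma$, relative to the constraint, and are otherwise arbitrary. For fixed $\gamma$ and small fixed $\sigma>0$, the minimax number of trials grows as a power of the trial length $N$, whereas $O(\ln N)$ trials suffice without the constraint or without the errors. As $\sigma\to0$, the exponent is $(1+o(1))\ln\ln(1/\sigma)/(2\ln(1/\sigma))$. A nested reference-adapting scheme attains it, and randomization cannot improve it. For sufficiently accurate tracking, power-law growth persists under any known bound $\Gamma>1$ on the maximum-norm rate. Time-invariant plants of unrestricted order still require $\exp(c\sqrt{\ln N})$ trials for large $N$.

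## 1. Introduction

ILC improves the feedforward input of a repeated task from one trial to the next, see Bristow et al. (2006). Its standard robustness guarantee is a contraction of the error in the Euclidean norm, which frequency-domain uncertainty models provide. Output constraints, however, bound every single sample. A small Euclidean error can concentrate on a few samples, so a monotonically convergent system may damage itself while learning.

Existing remedies fall into three groups. The first solves a constrained optimization problem between trials, see Mishra et al. (2011). Liao-McPherson et al. (2022) treat model mismatch and noise by allowing only inputs that are safe for every plant in an uncertainty set. The second group acts during the trial, by feedback (Sebastian et al., 2018) or by aborting it (Yovchev et al., 2020). The third adapts the reference, see Tan et al. (2011) for input saturation and Meindl et al. (2020) for output constraints. The latter's reference-adapting ILC (RAILC) uses both a Euclidean and a maximum-norm rate. In their simulation it did not slow learning down, and they left open when it is feasible and whether it can improve performance.

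This paper asks what output constraints cost in trials, for the best possible feedforward scheme. For linear, possibly time-varying plants with Euclidean rate $\gamma$ and a small error bound $\sigma$, the answer is approximately

$$N^{\alpha/2},\qquad\text{where}\quad \gamma^\alpha+\sigma^\alpha=1 .$$

Theorem 1 gives the precise bounds. The upper bound comes from applying reference adaptation recursively to its own corrections. By comparison, RAILC needs at least of order $\sqrt N$ trials if only $\gamma$ is known. Theorem 2 shows that, for accurate tracking, a maximum-norm rate of one separates horizon-independent from power-law learning. Theorem 3 gives a weaker, but still super-polylogarithmic, lower bound for time-invariant plants. The lower bounds concern worst-case errors and do not cover intervention during a trial.

Limits of safe learning have been studied for the identification of state-space models (Ahmadi et al., 2023) and for regret under stochastic noise (Saligrama, 2026). Dahleh et al. (1993) bound the length of worst-case identification experiments, and Dereziński et al. (2026) bound the number of unconstrained, exact products needed to solve a linear system. To our knowledge, none of the bounds below follows from this work.

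Several ingredients are borrowed. The algorithm combines iterative refinement (Wilkinson, 1963) with soft thresholding (Daubechies et al., 2004). The lower bounds reveal random directions one at a time, as in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). The time-invariant construction stores pairs of signals in a convolution, as in Plate (1995).

Sections 2–4 give notation, background and the problem. Section 5 presents the scheme, Section 6 proves the lower bounds and the main theorems, and Section 7 concludes.

## 2. Notation

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a matrix are the induced ones, and $v(t)$ is an entry of the vector $v$. The map $\operatorname{sat}_M$ clips each entry to $[-M,M]$, and $\operatorname{dz}_M(v):=v-\operatorname{sat}_M(v)$. If $\|w\|_\infty\le M$, then each entry of $\operatorname{dz}_M(v+w)$ lies between zero and the corresponding entry of $v$, and differs from the latter by at most $2M$.

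For $\rho,\tau\in(0,1)$, let $\alpha(\rho,\tau)$ be the positive solution of $\rho^\alpha+\tau^\alpha=1$. It increases in both arguments. Consider finite words in two distinct letters with weights $\rho$ and $\tau$. The weight of a word is the product of the weights of its letters, and $F_{\rho,\tau}(X)$ is the number of words of weight larger than $1/X$.

## 3. Lifted-System ILC in Brief

A linear plant with $N$ samples per trial has the lifted form $y_j=Pu_j+d$. Without a Q-filter, the conventional update is $u_{j+1}=u_j+L(r-y_j)$. With

$$H:=PL,\qquad G:=I-H,$$

the tracking error is multiplied by $G$ in every trial. The two customary convergence rates are $\gamma_2=\|G\|_2$ and $\gamma_\infty=\|G\|_\infty$. In general, they are related only by bounds such as $\gamma_\infty\le\sqrt N\gamma_2$.

To enforce $\|y_j\|_\infty\le y_{\max}$, RAILC replaces $r$ by $r_j=y_j+a_j(r-y_j)$, where $a_j\in[0,1]$ is maximal subject to

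$$a_j\gamma_\infty\|r-y_j\|_\infty\le y_{\max}-\|r_j\|_\infty .$$

If only $\gamma_2\le\gamma$ is known, $\gamma_\infty$ must be replaced by $\gamma\sqrt N$. Even for $H=I$, the output then moves by at most $y_{\max}/(\gamma\sqrt N)$ per trial.

## 4. Problem Formulation

We absorb $L$ into the input, start from rest and normalize the constraint:

$$y_j=Hu_j,\qquad \tilde y_j=y_j+w_j .$$

Only $\tilde y_j$ is measured. A trial is *safe* if $\|y_j\|_\infty\le1$.

**Assumption 1.** The matrix $G=I-H$ satisfies $\|G\|_2\le\gamma$ for a known $\gamma\in(0,1)$.

**Assumption 2.** The errors satisfy $\|w_j\|_\infty\le\sigma$ for a known $\sigma\in(0,1]$. They may depend on the plant and on current and past inputs.

The normalized form also covers a nonzero start. Suppose that a known input $u_0$ keeps a margin $\delta$ from the constraint and that the sensor error is at most $\nu$. Applying $u_0+\delta Lu$, subtracting the first measurement and dividing by $\delta$ gives the above model with $\sigma=2\nu/\delta$.

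**Definition 1 (Trial complexity).** A *scheme* chooses each input before the trial, using $r$, earlier measurements and private random numbers. It *reaches accuracy $\epsilon$ in $T$ trials* if the following holds with probability at least $1/2$, for every admissible plant, all admissible errors and every $r$ with $\|r\|_\infty\le1/2$: all $T$ trials are safe and $\|r-y_T\|_\infty\le\epsilon$. The least such $T$ for $\epsilon=1/4$ is denoted by $T^*(N,\gamma,\sigma)$.

The low success probability only strengthens the lower bounds. The schemes constructed below are deterministic and always safe.

As a benchmark, the conventional update $u_{j+1}=u_j+r-\tilde y_j$ with $u_0=0$ gives

$$\|r-y_j\|_2\le\gamma^j\|r\|_2+\frac{2\sigma\sqrt N}{1-\gamma}.\tag{1}$$

For a reference with entries $\pm1/2$ and $\sigma\le(1-\gamma)/16$, it therefore halves the Euclidean error in a number of trials independent of $N$.

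Moreover, the task of Definition 1 takes $O(\ln N)$ trials if either difficulty is removed. Without the constraint, learn a large multiple of $r$ and rescale the input. Without errors, learn $r/\sqrt N$, which is safe by (1), and rescale.

## 5. Nested Reference-Adapting ILC

Scaling a reference down makes a trial safe, but it also lowers the resolution of the measurement. The scheme therefore first learns each correction coarsely, by a recursive call at a smaller scale. That call removes the peaks from the response, after which the correction can be tested at a larger scale.

Choose $0<\eta<(1-\gamma)/4$ and set

$$\lambda:=1-\eta,\qquad q:=\gamma+3\eta<\lambda,\qquad \Lambda:=\frac{\eta^2}{16\sigma}.$$

Let $k$ be a positive integer with $3q^k\le\eta(1-\gamma)(1-q)$. Throughout this section, assume

$$\sigma\le\eta^3\lambda^k/32,\quad\text{equivalently}\quad\eta\Lambda\lambda^k\ge2.\tag{2}$$

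This condition does not involve $N$. It implies $\Lambda\ge8$ and $8\sigma\le1/4$. The choice of $\eta$ also gives $\gamma^2(1+2\eta)\le\lambda^2$ and $1+2\eta\le2\lambda$.

**Algorithm 1.** The procedure $\mathrm{ADAPT}(v,M)$ takes a target $v$ and a level $M>0$ with $\|v\|_\infty\le\Lambda M$. Set $v_0=v$ and $s_0=a_0=0$. For $i=0,1,\dots$, return $s_i$ if $\|v_i\|_2\le\eta M/2$, and otherwise perform the following round.

1. Set $M_i=\Lambda\lambda^iM$ and $z_i=\mathrm{ADAPT}(v_i,M_i)$.
2. Run a trial with input $(v_i+z_i)/(4M_i)$, measure $\tilde y$, and set $\hat e_i=\operatorname{dz}_{4\sigma M_i}(v_i-4M_i\tilde y)$.
3. Set $a_{i+1}=\operatorname{sat}_M(s_i+a_i+z_i+\hat e_i)$ if $i<k$, and $a_{i+1}=a_i$ otherwise.
4. Set $v_{i+1}=\hat e_i+a_i-a_{i+1}$ and $s_{i+1}=s_i+z_i+v_{i+1}$.

The trial in Step 2 has the adapted reference $v_i/(4M_i)$. The vector $a_i$ is the part of the error that is tolerated at level $M$. Step 3 aligns the sign of the correction with that of the remaining error. This prevents the Euclidean error from growing with the depth of the recursion.

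**Proposition 1.** *Under Assumptions 1–2 and (2), every call $\mathrm{ADAPT}(v,M)$ terminates and all its trials are safe. If it returns $s$, and $e:=v-H(v+s)$, then there are vectors $a,s'$ with*

$$a=\operatorname{sat}_M(s'+a),\qquad\|e-a\|_\infty\le\eta M,\qquad\|s-s'\|_2\le\eta\|v\|_2.\tag{3}$$

The first relation means that $\|a\|_\infty\le M$ and that $a(t)=M\operatorname{sgn}s'(t)$ wherever $s'(t)\ne0$.

**Proof.** Let $X:=2\|v\|_2/(\eta M)$. We use induction on the least integer $m\ge0$ with $X\le\Lambda^m$. If $m=0$, then $s=0$ and $e=Gv$, so $a=s'=0$ satisfies (3).

For $m\ge1$, we show by induction on $i$ that

$$\|v_i\|_2\le q^i\|v\|_2,\qquad\|v_i\|_\infty\le\frac{1+2\eta}{\lambda}M_i,\tag{4}$$

$$v-H(v+s_i)=a_i+Gv_i+b_i,\qquad\|b_i\|_\infty\le8\sigma\sum_{l<i}M_l,\tag{5}$$

and that $a_i=\operatorname{sat}_M(s_i+a_i)$ for $i\le k$. All of this holds for $i=0$.

*The inner call.* By (4), the call in Step 1 has $\|v_i\|_\infty\le2M_i$, and its parameter satisfies

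$$X_i\le X(q/\lambda)^i/\Lambda.\tag{6}$$

The outer induction hypothesis therefore applies. Put $e_i:=v_i-H(v_i+z_i)$. By (3), $\|e_i\|_\infty\le(1+\eta)M_i$, and there is $z'$ with $\|z_i-z'\|_2\le\eta\|v_i\|_2$ and

$$e_i(t)\operatorname{sgn}z'(t)\ge\lambda M_i\quad\text{wherever }z'(t)\ne0.\tag{7}$$

The trial in Step 2 has output $(v_i-e_i)/(4M_i)$ and is thus safe. Each entry of $\hat e_i$ lies between zero and that of $e_i$, and $\|e_i-\hat e_i\|_\infty\le8\sigma M_i$.

*Contraction.* By (4), $\gamma^2\|v_i\|_\infty\le\lambda M_i$. Together with (7), this gives $\langle z',\gamma^2v_i-e_i\rangle\le0$. Squaring the norms in $e_i+z_i=G(v_i+z_i)$ yields

$$\begin{aligned}\|e_i\|_2^2&\le\gamma^2\|v_i\|_2^2+2\langle z_i,\gamma^2v_i-e_i\rangle\\&\le\gamma^2\|v_i\|_2^2+2\eta\|v_i\|_2\big(\gamma^2\|v_i\|_2+\|e_i\|_2\big).\end{aligned}$$

Hence $(\|e_i\|_2-\eta\|v_i\|_2)^2\le(\gamma+\eta)^2\|v_i\|_2^2$. Using $e_i+z_i=G(v_i+z_i)$ once more, we obtain

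$$\|e_i\|_2\le(\gamma+2\eta)\|v_i\|_2,\qquad\|z_i\|_2\le\frac{2\|v_i\|_2}{1-\gamma}.\tag{8}$$

*The next correction.* If $i\ge k$, then $v_{i+1}=\hat e_i$, and (4) follows for $i+1$.

Let $i<k$. Then $2M\le\eta M_i$ by (2), so $\|v_{i+1}\|_\infty\le(1+2\eta)M_i$. Define

$$\Delta:=\operatorname{sat}_M(s_i+a_i+z'+\hat e_i)-a_i .$$

Since $a_i=\operatorname{sat}_M(s_i+a_i)$, the entry $\Delta(t)$ lies between zero and $z'(t)+\hat e_i(t)$, and $|\Delta(t)|\le2M$. If $z'(t)\neq0$, then by (7) the entry $\hat e_i(t)$ has the sign of $z'(t)$ and modulus at least $(\lambda-8\sigma)M_i\ge2M$. Whether or not $z'(t)$ vanishes, $\Delta(t)$ therefore lies between zero and $\hat e_i(t)$. As saturation is nonexpansive,

$$\|v_{i+1}\|_2\le\|\hat e_i-\Delta\|_2+\|z_i-z'\|_2\le q\|v_i\|_2 .$$

This proves (4). Step 4 gives $s_{i+1}+a_{i+1}=s_i+a_i+z_i+\hat e_i$, so $a_{i+1}=\operatorname{sat}_M(s_{i+1}+a_{i+1})$.

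For every $i$, the identity $e_i=Gv_i-Hz_i$ and Step 4 give (5) with $b_{i+1}=b_i+e_i-\hat e_i$.

*Termination.* By (4), the call returns at some index $i^*$. There,

$$\|Gv_{i^*}\|_\infty\le\eta M/2,\qquad\|b_{i^*}\|_\infty\le8\sigma\Lambda M/\eta=\eta M/2 .$$

Take $a=a_{i^*}$ and $s'=s_{\min(i^*,k)}$. The first two relations in (3) follow. By (4) and (8),

$$\|s-s'\|_2\le\sum_{i\ge k}\frac{3q^i\|v\|_2}{1-\gamma}\le\eta\|v\|_2.\qquad\square$$

The trials are counted with a standard fact about parse trees, see Tunstall (1967).

**Lemma 1.** *For $X\ge1$ and $\alpha=\alpha(\rho,\tau)$,*

$$X^\alpha\le F_{\rho,\tau}(X)+1\le\big(X/\min(\rho,\tau)\big)^\alpha.$$

**Proof.** The counted words are the inner nodes of a full binary tree with $F_{\rho,\tau}(X)+1$ leaves. The leaf weights lie between $\min(\rho,\tau)/X$ and $1/X$. Their $\alpha$-th powers sum to one, because $\rho^\alpha+\tau^\alpha=1$. $\square$

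**Proposition 2.** *Let Assumptions 1–2 and (2) hold, and let $\epsilon>0$ satisfy $2\|r\|_\infty/\Lambda\le\epsilon\le1-\|r\|_\infty$. Compute $s=\mathrm{ADAPT}(r,\epsilon/2)$ and then apply $r+s$. All trials are safe, the final error is at most $\epsilon$ in the maximum norm, and the number of trials is at most*

$$1+F_{q/\lambda,\,1/\Lambda}\Big(\frac{4\|r\|_2}{\eta\epsilon}\Big).$$

**Proof.** Safety and accuracy follow from Proposition 1. Put $X=4\|r\|_2/(\eta\epsilon)$, $\rho=q/\lambda$ and $\tau=1/\Lambda$. Each trial of the call is identified by the round indices $(i_1,\dots,i_d)$ of the nested calls in which it occurs. By (4), (6) and the stopping rule, it occurs only if

$$X\rho^{i_1+\dots+i_d}\tau^{d-1}>1 .$$

Assigning to it the word $\rho^{i_1}\tau\rho^{i_2}\tau\cdots\tau\rho^{i_d}$ is injective, which proves the count. $\square$

The scheme thus reaches an accuracy proportional to $\sigma$, with a constant independent of $N$. It uses $O(N)$ operations per trial on average and stores a fixed number of trajectories per recursion level.

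## 6. Limits of All Safe Schemes

All lower bounds use plants whose parts can only be discovered one after another.

**Lemma 2.** *Fix a plant class, a reference and a set $\mathcal Y$ of acceptable outputs. Let $\xi_1,\dots,\xi_J$ be independent random variables, $H$ a function of all of them, and $H_j$ a function of $\xi_1,\dots,\xi_j$. Suppose that for each $j\le J$, and each input $u$ computed from $\xi_1,\dots,\xi_{j-1}$ and independent random numbers, the following holds with probability at least $1-1/(4J)$: $H$ belongs to the class, and*

$$\|Hu\|_\infty\le1\ \implies\ \|Hu-H_ju\|_\infty\le\sigma\ \text{ and }\ Hu\notin\mathcal Y.\tag{9}$$

*Then, for every scheme, there are a plant in the class and admissible errors for which the probability of reaching $\mathcal Y$ within $J$ safe trials is at most $1/4$.*

**Proof.** Consider a fictitious run in which trial $j$ returns the measurement $H_ju_j$. Its inputs are of the stated kind. With probability at least $3/4$, the plant therefore belongs to the class and (9) holds for all of them.

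In the real run, let $w_j=H_ju_j-Hu_j$ if this vector is admissible, and $w_j=0$ otherwise. On the above event, both runs have the same inputs up to and including the first unsafe trial, and no earlier output lies in $\mathcal Y$. By averaging, some fixed plant of the class causes failure with probability at least $3/4$. $\square$

### 6.1 Time-varying plants

Take a rooted tree with nodes $0,\dots,J$, numbered in depth-first preorder, and let $p(i)$ be the parent of $i$. We will use the following property:

$$\text{if }p(i')<j<i',\text{ then }j\text{ lies in the subtree of a sibling }i<i'.\tag{10}$$

Divide the trial into consecutive blocks of lengths $n_0,\dots,n_J$. Let $\xi_0$ be the indicator vector of block $0$. For $i\ge1$, let $\xi_i$ have independent random signs on block $i$ and zeros elsewhere. Given gains $g_i>0$, define

$$x_i:=\frac{\xi_i^Tu}{n_i},\qquad H_ju:=u-\sum_{i=1}^jg_i\,x_{p(i)}\,\xi_i,\qquad H:=H_J.$$

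This plant is causal, and $\|G\|_\infty=\max_ig_i$. Suppose that numbers $m_0>0$, $m_1,\dots,m_J\ge1$ and $\mu\in(0,1]$ satisfy:

- **(C1)** $\sum_{i:\,p(i)=v}g_i^2n_i\le\gamma^2n_v$ for all nodes $v$.
- **(C2)** $1+m_i\le g_im_{p(i)}$ for $i\ge1$.
- **(C3)** $g_{i'}(1+m_i)\le\sigma g_i$ for siblings $i<i'$.
- **(C4)** $g_i\mu\le\sigma$ and $n_i\ge64\mu^{-2}\ln N$ for $i\ge1$.

Condition (C1) gives $\|Gu\|_2^2\le\gamma^2\sum_vn_vx_v^2\le\gamma^2\|u\|_2^2$, so Assumption 1 holds.

The mechanism is as follows. Until the subtree of an earlier child has been learned, the constraint keeps the parent's amplitude small. At that amplitude, the response of the later child is hidden in the measurement error.

**Lemma 3.** *Let (C1)–(C4) hold, and let $j$ and $u$ be as in Lemma 2. With probability at least $1-1/(4J)$, safety of $y=Hu$ implies*

$$\|Hu-H_ju\|_\infty\le\sigma,\qquad|x_0|\le m_0\max(\mu,\beta),$$

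*where $\beta$ is the maximum of $|y(t)|$ outside block $0$.*

**Proof.** Let $u^{(i)}$ be the restriction of $u$ to block $i$. By Hoeffding's inequality,

$$|\xi_i^Tu|\le4\sqrt{\ln N}\,\|u^{(i)}\|_2\quad\text{for all }i\ge j,$$

except with probability $2JN^{-8}\le1/(4J)$. Assume these bounds and $\|y\|_\infty\le1$.

On block $i$, the components of $u$ and $y$ orthogonal to $\xi_i$ coincide. Hence $\|u^{(i)}\|_2^2\le n_i(x_i^2+1)$. By (C4), $x_i^2\le\mu^2(x_i^2+1)/4$, so

$$|x_i|\le\mu\quad\text{for }i\ge j.\tag{11}$$

Correlating $y$ with $\xi_i$ gives $|x_i-g_ix_{p(i)}|\le\beta$ for $i\ge1$. Put $\kappa=\max(\mu,\beta)\le1$. Start from $|x_j|\le\kappa m_j$ and climb to the root. By (C2), every node $i\ge1$ on this path satisfies

$$g_i|x_{p(i)}|\le\kappa(1+m_i),\qquad|x_{p(i)}|\le\kappa m_{p(i)}.\tag{12}$$

This proves the bound on $x_0$.

Finally, $Hu-H_ju$ is supported on the blocks $i'>j$, where its entries have modulus $g_{i'}|x_{p(i')}|$. If $p(i')\ge j$, this is at most $\sigma$ by (11) and (C4). Otherwise, it is at most $\sigma$ by (10), (12) and (C3). $\square$

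Note that $x_0$ is the mean of $y$ on block $0$. We can now prove the main result.

**Theorem 1.** *Let $0<\gamma_-<\gamma<\gamma_+<1$. There are $c,C>0$, depending only on these three numbers, such that for $N\ge2$ and $0<\sigma\le c$,*

$$\Big(c\,\sigma^2\sqrt{N/\ln N}\Big)^{\alpha(\gamma_-,\,c\sigma)}\ \le\ T^*(N,\gamma,\sigma)\ \le\ \big(\sqrt N/\sigma\big)^{\alpha(\gamma_+,\,C\sigma)}.$$

*The lower bound holds for all $\sigma\le1$. It holds even for causal time-varying plants, the constant reference $r\equiv1/2$, and the weaker goal $\|r-y\|_2\le\|r\|_2/2$.*

**Proof.** *Upper bound.* Choose $\eta$ so small that $q/\lambda\le\gamma_+$, set $C=16/\eta^2$, and take $c$ so small that (2) holds. Apply Proposition 2 with $\epsilon=1/4$. The argument of $F$ is at most $X=8\sqrt N/\eta$. Since $1/\Lambda=C\sigma\le q/\lambda$ and $\Lambda X\le\sqrt N/\sigma$, Lemma 1 gives the claim.

*Lower bound.* Choose an integer $m\ge1$ such that $g:=1+1/m$ satisfies $g^3\gamma_-^2<\gamma^2$. Set

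$$g':=\frac{g(1+m)}{\sigma},\qquad\tau:=c_1\sigma,\qquad\mu:=\frac{\sigma^2}{8(1+m)},\qquad\underline n:=\frac{64\ln N}{\mu^2}.$$

Here $c_1\in(0,1)$ is independent of $\sigma$ and so small that

$$g\,(g^2\gamma_-^2+g'^2\tau^2)\le\gamma^2.\tag{13}$$

For a constant $c_2>0$ fixed below, put

$$X:=\sqrt{c_2N/\underline n}=c_3\sigma^2\sqrt{N/\ln N}.$$

We may assume $X>1$, since the bound is otherwise trivial for $c\le c_3$.

The non-root nodes are the words in $\gamma_-$ and $\tau$ of weight larger than $1/X$. The empty word is node $1$. It is the only child of the root and has gain $g_1=8(1+m)$. Appending $\tau$ to a word gives its first child, with gain $g'$. Appending $\gamma_-$ gives its second child, with gain $g$. Let $m_0=1/8$ and $m_i=m$ otherwise.

A word of weight $\omega$ receives the block length $\lceil c_2N\omega^2\rceil$. This is at most $gc_2N\omega^2$, because $c_2N\omega^2>\underline n\ge m$. Conditions (C2)–(C4) hold by construction, and (13) gives (C1) at all non-root nodes.

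All gains are at least one, so the non-root blocks have total length at most $n_1/(1-\gamma^2)$, where $n_1\le2c_2N$. Choose $c_2$ so small that this total is at most $N/2$ and $g_1^2n_1\le\gamma^2N/2$. Give the remaining samples, at least $N/2$, to the root. Then (C1) holds there too.

On the event of Lemma 3, a safe output has mean at most $1/8$ on block $0$. Consequently,

$$\|r-y\|_2\ge\tfrac38\sqrt{N/2}>\tfrac14\sqrt N=\tfrac12\|r\|_2 .$$

By Lemmas 2 and 1, at least $J+1=F_{\gamma_-,\tau}(X)+1\ge X^{\alpha(\gamma_-,\tau)}$ trials are needed. Taking $c\le\min(c_1,c_3)$ completes the proof. $\square$

The two bounds determine the exponent for accurate sensors.

**Corollary 1.** *Fix $\gamma$ and put $\kappa=\ln\sigma/\ln\gamma$. Both the lower and the upper limit of $\ln T^*/\ln N$ as $N\to\infty$ have the form*

$$\frac{\ln\kappa-\ln\ln\kappa+o(1)}{2\ln(1/\sigma)}\qquad(\sigma\to0).$$

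**Proof.** Fix $\gamma'\in(0,1)$ and $c'>0$. Put $\kappa'=\ln(c'\sigma)/\ln\gamma'$ and $x=-\alpha(\gamma',c'\sigma)\ln(c'\sigma)$. Then $e^{-x}=1-e^{-x/\kappa'}$.

For large $\kappa'$ this forces $x\le\ln\kappa'$. Hence $xe^x=(1+o(1))\kappa'$, which gives $x=\ln\kappa'-\ln\ln\kappa'+o(1)$. It follows that

$$\alpha(\gamma',c'\sigma)\ln\frac1\sigma=\ln\kappa-\ln\ln\kappa+\ln\frac{\ln\gamma}{\ln\gamma'}+o(1).$$

Insert this into Theorem 1, let $\sigma\to0$, and then let $\gamma_\pm\to\gamma$. $\square$

### 6.2 A known maximum-norm rate

RAILC also uses $\gamma_\infty$, which it does not require to be below one. The next result shows when this extra knowledge removes the dependence on $N$.

**Theorem 2.** *In addition to Assumptions 1–2, let $\|G\|_\infty\le\Gamma$ be known.*

*(a) If $0<\Gamma<1$, $0<\epsilon\le1/2$ and $\sigma\le(1-\Gamma)\epsilon/4$, then accuracy $\epsilon$ is reached in $1+\lceil\ln\epsilon/\ln\Gamma\rceil$ trials.*

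*(b) If $1<\Gamma\le3$ and $0<\epsilon<(\Gamma-1)/8$, then for every $\gamma$ and $\sigma$ there is $c=c(\gamma,\sigma,\Gamma,\epsilon)>0$ such that accuracy $\epsilon$ requires at least $N^c$ trials for all large $N$. This holds even for causal time-varying plants.*

Larger values of $\Gamma$ only enlarge the plant class.

**Proof.** (a) Put $v_0=r$. For $i=0,1,\dots$, apply the input $v_i/\Gamma^i$ and set $v_{i+1}=\operatorname{dz}_{\sigma\Gamma^i}(v_i-\Gamma^i\tilde y)$. By induction, $\|v_i\|_\infty\le\Gamma^i/2$, each trial is safe, and $\|Gv_i-v_{i+1}\|_\infty\le2\sigma\Gamma^i$.

The input $\sum_{i<j}v_i$ has tracking error $v_j+\sum_{i<j}(Gv_i-v_{i+1})$. Its maximum norm is at most $\Gamma^j/2+2\sigma/(1-\Gamma)$, which is at most $\epsilon$ for $j=\lceil\ln\epsilon/\ln\Gamma\rceil$.

(b) Put $m=2/(\Gamma-1)$, $\theta=(1+\Gamma)/2$ and $\mu=\min(\epsilon,\sigma/\Gamma)$. Choose an integer $k$ with $m\theta^k\ge(1+m)^2/\sigma$.

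In a complete binary tree of depth $D$, replace each vertex by a path of $k+1$ nodes with values $m_i=m,m\theta,\dots,m\theta^k$. Within a path, all gains equal $\Gamma$. The two successor paths are attached to its last node, the first with gain $\Gamma$ and the second with gain $\sigma/(1+m)$. Since $m(\Gamma-\theta)=1$, conditions (C2) and (C3) hold.

Fix an integer $B\ge\max(4,2\Gamma^2/\gamma^2)$ and put $\underline n=\lceil64\mu^{-2}\ln N\rceil$. Give a node of height $h$ the block length $\underline nB^h$. Then (C1) and (C4) hold, and the total length is at most $2\underline nB^{(k+1)(D+1)}$. Choose $D$ maximal such that this bound is at most $N$, and add the unused samples to block $0$. Then $J\ge2^D\ge N^c$ for large $N$.

Let $r=\xi_0/2$. On the event of Lemma 3, $\|r-y\|_\infty\le\epsilon$ would imply $1/2-\epsilon\le x_0\le m\epsilon$. This requires $\epsilon\ge(\Gamma-1)/(2\Gamma+2)\ge(\Gamma-1)/8$, a contradiction. Lemma 2 gives the claim. $\square$

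### 6.3 Time-invariant plants

A time-invariant plant has only $N$ parameters, and every trial excites them jointly. Nevertheless, the constraint rules out a polylogarithmic number of trials.

**Theorem 3.** *Let Assumptions 1–2 hold, and let the plant also be known to be causal and time-invariant, i.e., $H$ is lower triangular Toeplitz. No bound on its order is assumed. There is a reference with entries $\pm1/2$ for which safely reaching $\|r-y\|_2\le\|r\|_2/2$, with probability at least $1/2$, takes at least $2^D$ trials in the worst case, where*

$$D=\Bigg\lfloor\frac{\ln N}{600\big(\sqrt{\ln N}+\ln\frac1{\gamma\sigma}\big)}\Bigg\rfloor .$$

**Proof.** See Appendix A. $\square$

For fixed $\gamma$ and $\sigma$, the results can be summarized as follows.

- Without the constraint, or without measurement errors, $O(\ln N)$ trials suffice.
- With both, time-varying plants require a power of $N$. For small $\sigma$, Algorithm 1 attains the optimal exponent to the precision of Corollary 1.
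- For accurate tracking and small $\sigma$, a maximum-norm bound below one makes the trial count independent of $N$. No bound above one does.
- Time-invariant plants of unrestricted order require at least $\exp(c\sqrt{\ln N})$ trials for large $N$, although conventional ILC achieves the same error reduction, possibly unsafely, in a bounded number of trials when $\sigma\le(1-\gamma)/16$.

## 7. Conclusion

Under a Euclidean convergence guarantee and worst-case bounded measurement errors, output constraints slow down every feedforward learning scheme. For time-varying plants and small errors, the cost is a power of the trial length whose exponent is governed by $\gamma^\alpha+\sigma^\alpha=1$. Reference adaptation attains this exponent asymptotically when it is applied recursively.

The results are worst-case and asymptotic, and their constants are conservative. The intermediate trials of Algorithm 1 are probes, so they do not reduce the tracking error monotonically. Two questions remain open: the borderline case $\Gamma=1$, and the gap between Theorem 3 and the upper bound of Theorem 1 for time-invariant plants.

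## Appendix A. Proof of Theorem 3

The symbols introduced here are local to the appendix. We may assume $D\ge1$. Put

$$K:=\exp\Big(10\sqrt{\ln N}+10\ln\tfrac1{\gamma\sigma}\Big),\quad\ell:=8\ln N,\quad g:=K^{-6},\quad n:=\lfloor N/2^{D+3}\rfloor .$$

Then

$$K\ge\max\{2^{D+5},\,100\ell,\,1/\gamma,\,1/\sigma\},\qquad N\ge K^{60D},\qquad N/n\le K.$$

Signals are indexed by $0,\dots,N-1$ and vanish at negative times. Let $Z$ be the $N\times N$ delay matrix. All filters below are polynomials in $Z$ and therefore commute.

### A.1 Random patterns

A *pattern with parameter* $s\in[K,\sqrt n]$ is a sequence $\xi(0),\dots,\xi(n-1)$ of independent variables. Each equals $1/s$ or $-1/s$ with probability $s^2/(2n)$ for either sign, and is zero otherwise. Its filter and matched filter are

$$E:=\sum_k\xi(k)Z^k,\qquad\tilde E:=\sum_k\xi(k)Z^{n-k}.$$

**Lemma 4.** *For fixed $w$ and $t$, the following estimates hold:*

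$$\Big|\sum_k\xi(k)w(k)\Big|\le\ell\Big(\frac{\|w\|_2}{\sqrt n}+\frac{\|w\|_\infty}{s}\Big)\le\frac{2\ell\|w\|_2}{s},\tag{14}$$

$$\big|\|\xi\|_2^2-1\big|\le2\ell/s,\quad\text{hence}\quad\|\xi\|_1\le2s,\tag{15}$$

$$\|E\|_2\le3\ell,\qquad\|\tilde E\|_2\le3\ell,\tag{16}$$

$$\big|\big((\tilde EE-Z^n)w\big)(t)\big|\le8\ell\|w\|_2/s.\tag{17}$$

*The failure probability is at most $3N^{-8}$ for each of (14), (15) and (17), and at most $8N^{-7}$ for (16).*

**Proof.** We use Bernstein's inequality (Boucheron et al., 2013). A sum of independent centered variables, each bounded by $b$ and with total variance at most $V$, has modulus at most $\sqrt{2V\ell}+2b\ell/3$, except with probability $2e^{-\ell}=2N^{-8}$.

This gives (14). With $V=b=s^{-2}$, it gives the first part of (15). Since $s\ge2\ell$, the support of $\xi$ then has at most $2s^2$ elements, which gives the second part.

For (16), embed $E$ and $\tilde E$ in circulant matrices of size $2N$. Applying (14) to the cosine and sine at each of the $2N$ Fourier frequencies bounds the moduli of all eigenvalues by $2\sqrt2\,\ell$.

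In (17), the diagonal terms sum to $(\|\xi\|_2^2-1)w(t-n)$, which is at most $2\ell\|w\|_2/s$ in modulus by (15). Condition on a support satisfying (15). The remaining sum

$$f=\sum_{k\ne k'}\xi(k)\xi(k')\,w(t-n+k-k')$$

is a polynomial of degree two in independent signs, with

$$\mathbb Ef^2\le2s^{-4}\cdot2s^2\|w\|_2^2 .$$

Bonami's inequality (O'Donnell, 2014, Ch. 9) states that $(\mathbb E|f|^\ell)^{1/\ell}\le(\ell-1)(\mathbb Ef^2)^{1/2}$ for such polynomials and $\ell\ge2$. By Markov's inequality, $|f|\le6\ell\|w\|_2/s$ except with probability $e^{-\ell}$. $\square$

### A.2 The plant

Take the complete binary tree of depth $D$, numbered in preorder, so that $J=2^{D+1}-2\le K$. Set $s_0=\sqrt n/8$. For the children $i<i'$ of a node $p$ of height $h$, define

$$s_i=g^2s_p/3,\qquad s_{i'}=gs_p/3,\qquad d_i=0,\qquad d_{i'}=(2^h-1)n .$$

The smallest parameter $\underline s$ is at least $\sqrt NK^{-13D-1}$. Hence $\underline s^2\ge K\sqrt N$, so $\underline s\ge K$, and $\beta:=\sqrt N/\underline s$ satisfies $K\beta\le\underline s$.

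For a descendant $j$ of $v$, let $\delta(v,j)$ be the sum of $n+d_i$ over the nodes $i\ne v$ on the path from $v$ to $j$. Set $\delta(j,j)=0$. If $v$ has height $h$, then $\delta(v,j)\le(2^{h+1}-2)n$. In particular, $\delta(0,j)\le N/4$, and

$$\delta(p,j)\le d_{i'}\quad\text{if }j\text{ is in the subtree of the first child of }p.\tag{18}$$

Let $\xi_1,\dots,\xi_J$ be independent patterns with parameters $s_1,\dots,s_J$. For the root, fix a sequence $\xi_0$ with entries $\pm1/\sqrt n$ that satisfies (16). It exists by Lemma 4 with $s=\sqrt n$. The reference $r$ is the periodic repetition of $\sqrt n\,\xi_0/2$.

Set $W_0=\tilde E_0$ and $H_0=I$. For $i\ge1$ and $p=p(i)$, define

$$W_i=\tilde E_i+gZ^{n+d_i}W_p,\qquad A_i=gZ^{d_i}E_iW_p,\qquad H_i=(I-A_i)H_{i-1}.$$

The plant $H:=H_J$ is lower triangular Toeplitz. Expanding the product gives the key identity

$$W_i(I-A_i)=\tilde E_i-gZ^{d_i}(\tilde E_iE_i-Z^n)W_p-g^2Z^{n+2d_i}E_iW_p^2.\tag{19}$$

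### A.3 Verification of Lemma 2

Fix $j$ and $u$ as in Lemma 2, and write $h_i=H_iu$ and $y=h_J$. Require (15) and (16) for all patterns. For each $i\ge j$, condition on $u$ and on the earlier patterns. With $p=p(i)$, require (14) for every output sample of $E_i$ and $\tilde E_i$, and (17) at every time, for the signals

$$h_{i-1},\qquad W_ph_{i-1},\qquad W_vW_ph_{i-1}\quad(v<i).$$

These signals do not depend on $\xi_i$. As $J\le K\le N^{1/60}$, a union bound shows that all requirements hold with probability at least $1-1/(4J)$. Assume from now on that they do.

*The plant is admissible.* By (16), $\|W_v\|_2\le3\ell/(1-g)\le K$. Thus $\sum_i\|A_i\|_2\le K^{-3}\le\gamma/4$. Any product of distinct factors $I-A_i$ therefore differs from $I$ by at most $e^{\gamma/4}-1\le\gamma/2$ in norm, so Assumption 1 holds.

Now suppose that $\|y\|_\infty\le1$. Then $\|h_i\|_2\le2\|y\|_2\le2\sqrt N$ for all $i$.

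*Unknown patterns are not detected.* For $i\ge j$ and $v<i$, we have

$$W_v(h_i-h_{i-1})=-gZ^{d_i}E_iW_vW_ph_{i-1}.$$

By (14), its maximum norm is at most $4g\ell K^2\beta\le\beta/K$. Summing these increments gives

$$\|W_v(y-h_i)\|_\infty\le\beta\quad\text{for }i\ge\max(v,j-1).\tag{20}$$

For $v\ge j$, apply (19) to $h_{v-1}$. By (14) and (17),

$$\|W_vh_v\|_\infty\le2\beta\,(2\ell+8\ell gK+2\ell g^2K^2)\le6\ell\beta .$$

With $X_v:=W_vy$, this and (20) give

$$\|X_v\|_\infty\le7\ell\beta\le\underline s\quad\text{for }v\ge j.\tag{21}$$

*The constraint limits all ancestors.* By definition, $X_i=\tilde E_iy+gZ^{n+d_i}X_p$. By (15), $\|\tilde E_iy\|_\infty\le2s_i$. Start from (21) at node $j$ and climb to the root. Each node $i\ge1$ on this path, with parent $p$, satisfies

$$|X_p(t)|\le3s_i/g\le s_p\quad\text{for }t<N-\delta(p,j).\tag{22}$$

*The goal is missed.* By (22), $|X_0(t)|\le\sqrt n/8$ for $t<3N/4$. At every positive multiple $t$ of $n$ in this range, $(W_0r)(t)=\sqrt n/2$. Since $\|\xi_0\|_2=1$, the error $r-y$ has Euclidean norm at least $3\sqrt n/8$ on the window $[t-n,t)$. These windows are disjoint and cover at least $N/2$ samples. Therefore

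$$\|r-y\|_2\ge\tfrac38\sqrt{N/2}>\tfrac12\|r\|_2 .$$

*The later factors are hidden.* Write

$$y-h_j=-\sum_{i>j}gZ^{d_i}E_iw_i,\qquad w_i:=W_{p(i)}h_{i-1}.$$

Only the entries $w_i(t)$ with $t<N-d_i$ contribute. We claim that they satisfy $|w_i(t)|\le4s_i$.

By (20), $w_i$ differs from $X_{p(i)}$ by at most $\underline s$ in each entry. If $p(i)\ge j$, the claim follows from (21). Otherwise, (10) shows that $i$ is a second child and that $j$ lies in the subtree of its sibling, whose parameter is $gs_i$. Then (18) and (22) give $|X_{p(i)}(t)|\le3s_i$, which proves the claim.

Moreover, $\|w_i\|_2\le2K\sqrt N$. The first inequality in (14) now yields

$$\|Hu-H_ju\|_\infty\le Jg\ell\big(2K\sqrt{N/n}+4\big)\le K^{-2}\le\sigma .$$

Thus (9) holds. By Lemma 2, at least $J+1\ge2^D$ trials are required. $\square$
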